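# A short proof of the consistency of extended Bayesian information criteria in normal linear models

Claude

*Autonomous unpublished manuscript*

## Summary

Chen & Chen (2008) showed that their extended Bayesian information criterion is consistent when there are $O(n^\kappa)$ covariates and its index satisfies $\gamma>1-1/(2\kappa)$. Their theorem concerns identifiable normal linear models with unknown variance and candidate models of bounded size. We derive it from Markov's inequality and a one-dimensional normal integral. A single bound covers every competing model, so that no chi-squared tail estimates, maxima of random variables or laws of large numbers are needed. We assume identifiability in the form used in the original proof, that is, at every candidate size. The condition displayed in that paper covers only sizes up to that of the true model. Our proof needs nothing more for competitors of those sizes, and we show by example that the displayed condition is insufficient for larger ones.

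*Some key words:* Consistency; Exponential moment; Extended Bayesian information criterion; Identifiability; Variable selection.

## 1. Introduction

When a few relevant covariates are sought among very many, some wrong models fit well by chance. To guard against them, Chen & Chen (2008) added to the criterion of Schwarz (1978) a penalty for the number of models of each size. Their main theorem says how heavy this penalty should be for consistent selection in a normal linear model, when the number of covariates grows polynomially and the candidate models have bounded size.

The original proof consists of two probabilistic arguments. For models that omit a relevant covariate, it expands a difference of residual sums of squares and bounds the maxima of the linear and quadratic terms. For models that contain the true one, it finds the leading constant in a bound for a maximum of chi-squared variables. Both arguments then use a law of large numbers to handle the logarithm in the criterion.

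Later work has widened the scope of the result while keeping this division. Luo & Chen (2013) let the true model grow, Szulc (2014) treated related criteria under sub-Gaussian errors, and Gohain & Jansson (2022) studied a modified criterion. Rossell (2022) bounded the contribution of each model and summed the bounds, as we shall do, but used separate chi-squared and $F$ tail estimates for the two kinds of model. Recently, Zhang et al. (2026) analysed a criterion involving the true variance and a sufficiently large penalty constant, dividing the competitors into three classes.

We replace the two arguments by one elementary calculation. Each competitor is compared with the error vector itself, instead of with the fitted true model. Only one projection is then involved, the relevant exponential moment factorizes over coordinates, and it no longer matters whether the two models are nested. This comparison discards some degrees of freedom, but the threshold for $\gamma$ is unaffected.

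The tools are classical. Exponential moment bounds go back at least to Chernoff (1952). Comparing candidates with the true density through a fractional power of the likelihood ratio is familiar from Barron & Cover (1991) and Zhang (2006). The closest calculations known to us are those of Rahnama Rad (2011) and Leeb (2008). The former applied Chernoff's method to two models of equal size, using the eigenvalues of the difference of their projections. The latter applied it to a ratio of independent central chi-squared variables, which corresponds to the case of zero bias in our Lemma 1. Our contribution is to arrange a calculation of this type so that it yields the whole theorem, with unknown variance and the full range of $\gamma$. We also clarify which identifiability condition the theorem requires.

## 2. The extended criteria in the linear model

Consider the model
$$
y_n=\mu_n+e_n,\qquad \mu_n=X_n\beta,\qquad e_n\sim N(0,\sigma^2I_n), \tag{1}
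$$
where $X_n$ is a nonrandom $n\times p_n$ matrix and $\sigma>0$ is an unknown constant. A submodel is a set $s\subset\{1,\ldots,p_n\}$, and $\nu(s)$ denotes its size. Write $X_n(s)$ for the columns indexed by $s$, and $H_n(s)$ for the orthogonal projection onto their span. The columns need not be linearly independent.

The true submodel $s_0$ is the smallest one whose span contains $\mu_n$. Its size $K_0$ and the maximum candidate size $K\geqslant K_0$ do not depend on $n$, and we take $n>K$. Put
$$
R_n(s)=\|y_n-H_n(s)y_n\|^2,\qquad \Delta_n(s)=\|\mu_n-H_n(s)\mu_n\|^2 .
$$
Apart from a term common to all submodels, the extended criterion is
$$
\mathrm{BIC}_\gamma(s)=n\log R_n(s)+\nu(s)\log n+2\gamma\log\binom{p_n}{\nu(s)}. \tag{2}
$$
We call the last two terms the penalty. Chen & Chen (2008) took $0\leqslant\gamma\leqslant1$; here $\gamma$ may be any nonnegative constant.

## 3. Consistency of the extended BIC

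It is convenient to formulate identifiability one size at a time. With the convention that a minimum over the empty set is $+\infty$, let
$$
\delta_{nj}=\min\{\Delta_n(s):\nu(s)=j,\ s_0\not\subset s\}.
$$

*Condition 1: Asymptotic identifiability at size $j$.* As $n\to\infty$, $\delta_{nj}/\log n\to\infty$.

When $\nu(s)\leqslant K_0$, the relations $s\ne s_0$ and $s_0\not\subset s$ are equivalent. The condition displayed by Chen & Chen (2008, §3) is therefore Condition 1 at all sizes $j\leqslant K_0$. The first case in their proof invokes it at all sizes $j\leqslant K$, and we take this to be the intended hypothesis. Section 4 shows that the larger sizes cannot be left out.

All the probability needed for consistency is in the following inequality, which holds for every sample size and every design.

**Lemma 1.** *In model (1), let $s$ be any submodel and let $r$ be the rank of $X_n(s)$. For $\rho>0$ and $0<t<1$, put $b=1-t+t\rho$. Then*
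$$
\mathrm{pr}\{\rho R_n(s)\leqslant\|e_n\|^2\}\leqslant
\Big(\frac{b}{1-t}\Big)^{r/2}\,b^{-n/2}\exp\Big\{-\frac{t(1-t)\rho\,\Delta_n(s)}{2b\sigma^2}\Big\}. \tag{3}
$$

Summing this inequality over the competitors gives the theorem of Chen & Chen (2008).

**Theorem 1.** *In model (1), with $K_0$ and $K$ fixed, suppose that $p_n=O(n^\kappa)$ for some $\kappa>0$, that $\gamma\geqslant0$, and that $\gamma>1-1/(2\kappa)$. For each $j\in\{0,\ldots,K\}$ at which Condition 1 holds,*
$$
\mathrm{pr}\big[\min\{\mathrm{BIC}_\gamma(s):\nu(s)=j,\ s\ne s_0\}>\mathrm{BIC}_\gamma(s_0)\big]\to1\qquad(n\to\infty). \tag{4}
$$

Both proofs are in the Appendix. If Condition 1 holds at every $j\leqslant K$, it follows that $s_0$ is the unique minimizer of (2) over submodels of size at most $K$, with probability tending to one.

The threshold for $\gamma$ can be understood by counting. Each covariate added to $s_0$ multiplies the number of competitors by at most $p_n$. By Lemma 1, it divides our bound on the probability that a given competitor wins by roughly $(n^{1/2}p_n^\gamma)^t$, where $t$ may be taken close to one. The second effect prevails when $\gamma>1-1/(2\kappa)$. A model that omits a relevant covariate carries a further factor smaller than every power of $n$, and there are only polynomially many such models.

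## 4. Identifiability at sizes above that of the true model

Luo & Chen (2013) included sizes above $K_0$ in their consistency condition, and remarked that it differs slightly from the original one. We have not seen it shown that the difference matters. The next result, which is not used in the proof of Theorem 1, describes what holds under the displayed condition alone.

**Proposition 1.** *Consider model (1) with fixed $K>K_0\geqslant1$. Let $\kappa>0$ and $0\leqslant\gamma\leqslant1$, and put $\gamma^*=K_0+1-1/(2\kappa)$.*

*(i) If $\gamma>\gamma^*$, $p_n=O(n^\kappa)$ and Condition 1 holds at all sizes up to $K_0$, then (4) holds for all $j\leqslant K$.*

*(ii) If $\gamma<\gamma^*$, there is a sequence of models (1) with $p_n=O(n^\kappa)$, satisfying Condition 1 at all sizes up to $K_0$, for which the probability in (4) tends to zero at $j=K_0+1$.*

For instance, part (ii) applies to every $\gamma\in[0,1]$ when $\kappa>1/2$. Thus the original theorem would be false if it were read with the displayed condition only. In the example, no other set of at most $K_0$ covariates comes near $\mu_n$. Many sets of $K_0+1$ covariates do, however, and one of them also fits enough of the noise to overcome the penalty. We do not treat the boundary value $\gamma=\gamma^*$.

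## 5. Further discussion

The proof also gives a rate. Under the assumptions of Theorem 1 with $\gamma\leqslant1$, the event in (4) fails with probability $O(n^{\kappa(1-\gamma)-1/2+\epsilon})$ for every $\epsilon>0$. Indeed, the first term of (A3) is $O(n^{\kappa(1-t\gamma)-t/2})$ for any fixed $t<1$ close enough to one, and the second is smaller than every power of $n$.

Like the original theorem, ours assumes normal errors and bounded model size. Normality makes the coordinates in the proof of Lemma 1 independent, and bounded size keeps the first factor in (3) bounded. We make no claim about the extensions to growing models or other error distributions mentioned in §1.

## Appendix

### *Proofs*

*Proof of Lemma 1.* By rescaling, take $\sigma=1$. Choose an orthonormal basis of $\mathbb R^n$ whose first $r$ vectors span the column space of $X_n(s)$. Let $Z_i$ and $m_i$ be the coordinates of $e_n$ and $\mu_n$ in this basis. The $Z_i$ are independent $N(0,1)$ variables, and
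$$
R_n(s)=\sum_{i>r}(Z_i+m_i)^2,\qquad \Delta_n(s)=\sum_{i>r}m_i^2 .
$$
By Markov's inequality, the probability in (3) is at most
$$
E\exp\Big[\frac t2\{\|e_n\|^2-\rho R_n(s)\}\Big]
=(1-t)^{-r/2}\prod_{i>r}\int\exp\Big\{-\frac{(1-t)x^2+t\rho(x+m_i)^2}{2}\Big\}\frac{dx}{\sqrt{2\pi}} .
$$
Since
$$
(1-t)x^2+t\rho(x+m_i)^2=b\,(x+t\rho m_i/b)^2+t(1-t)\rho m_i^2/b,
$$
the $i$th integral equals $b^{-1/2}\exp\{-t(1-t)\rho m_i^2/(2b)\}$. Multiplying these gives (3). □

*Proof of Theorem 1.* We may suppose that $p_n\geqslant j$, since otherwise there is no competitor of size $j$. Put $d=j-K_0$ and $w_n=n^{1/2}p_n^\gamma$, and let $a_n$ be the penalty at size $j$ minus that at size $K_0$. Because $(p/k)^k\leqslant\binom pk\leqslant p^k$ for $1\leqslant k\leqslant p$,
$$
a_n=2d\log w_n+O(1)=O(\log n). \tag{A1}
$$
Set $\rho=\exp(a_n/n)$. If $\nu(s)=j$ and $\mathrm{BIC}_\gamma(s)\leqslant\mathrm{BIC}_\gamma(s_0)$, then
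$$
\rho R_n(s)\leqslant R_n(s_0)=\|e_n-H_n(s_0)e_n\|^2\leqslant\|e_n\|^2 .
$$

Apply Lemma 1 with a fixed $t\in(0,1)$. We have $r\leqslant K$, and $\rho\to1$ and $b\to1$ by (A1). The weighted arithmetic–geometric mean inequality gives $b\geqslant\rho^t$, so that $b^{-n/2}\leqslant\exp(-ta_n/2)=O(w_n^{-td})$. Hence, for every $s$ of size $j$,
$$
\mathrm{pr}\{\mathrm{BIC}_\gamma(s)\leqslant\mathrm{BIC}_\gamma(s_0)\}\leqslant Cw_n^{-td}\exp\{-c\Delta_n(s)\}, \tag{A2}
$$
where $C,c>0$ depend on neither $s$ nor $n$.

Among the submodels $s\ne s_0$ of size $j$, at most $p_n^d$ contain $s_0$, and none do unless $d\geqslant1$. The others number at most $p_n^j$ and have $\Delta_n(s)\geqslant\delta_{nj}$. Summing (A2), we find that the event in (4) fails with probability at most
$$
C(p_nw_n^{-t})^d\,1_{\{d\geqslant1\}}+Cp_n^jw_n^{-td}\exp(-c\delta_{nj}). \tag{A3}
$$
The second term is $\exp\{O(\log n)-c\delta_{nj}\}$, which tends to zero by Condition 1. For the first, put $\eta=\gamma+1/(2\kappa)$, so that $p_n^\eta=O(w_n)$. By assumption $\eta>1$, and we may take $t\in(1/\eta,1)$. Then $p_nw_n^{-t}=O(w_n^{1/\eta-t})\to0$. □

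*Proof of Proposition 1.* (i) Theorem 1 covers $j\leqslant K_0$, so let $d=j-K_0\geqslant1$. The bound (A2) did not use Condition 1. As $\gamma>\gamma^*$ means $\eta>K_0+1$, we may take $t$ with $(K_0+1)/\eta<t<1$. Since $j\leqslant(K_0+1)d$, the sum of (A2) over all submodels of size $j$ is at most $C(p_n^{K_0+1}w_n^{-t})^d$. This tends to zero because $p_n=O(w_n^{1/\eta})$.

(ii) Write $k=K_0$ and take $\sigma=1$. Since $\gamma\leqslant1\leqslant k$, replacing $\kappa$ by $\min(\kappa,3/4)$ preserves the inequality $\gamma<\gamma^*$, so we may assume that $\kappa<1$. That inequality allows us to choose $\lambda\in(0,\kappa)$ with
$$
2\lambda(k+1)>1+2\gamma\kappa . \tag{A4}
$$
Put $N=\lfloor n^\kappa\rfloor$ and $h=(2\lambda\log n)^{1/2}$. For large $n$, choose in $\mathbb R^n$ an orthonormal family
$$
f_1,\ldots,f_k,\qquad v_1,\ldots,v_k,\qquad u_{gi}\quad(g=1,\ldots,k+1;\ i=1,\ldots,N).
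$$
Let $f=f_1+\cdots+f_k$ and $v_{k+1}=f-v_1-\cdots-v_k$. The columns indexed by $s_0$ are $n^{1/2}f_1,\ldots,n^{1/2}f_k$, each with coefficient one, so that $\mu_n=n^{1/2}f$. The other columns have coefficient zero and form $k+1$ groups, group $g$ consisting of
$$
x_{gi}=n^{1/2}v_g+hu_{gi}\qquad(i=1,\ldots,N).
$$
Thus $p_n=k+(k+1)N$.

We first check identifiability. A submodel $s\ne s_0$ of size at most $k$ omits some true column $n^{1/2}f_l$ and the whole of some group $g$. Let $z=f_l+v_g$ if $g\leqslant k$, and $z=f_l$ if $g=k+1$. Then $z$ is orthogonal to every column of $X_n(s)$, and therefore
$$
\Delta_n(s)\geqslant(z^{\mathrm T}\mu_n)^2/\|z\|^2\geqslant n/2 .
$$
Hence $s_0$ is the true submodel and Condition 1 holds at all sizes up to $k$.

We next exhibit a winning competitor. The variables $u_{gi}^{\mathrm T}e_n$ are independent $N(0,1)$. Each exceeds $h$ with probability at least $\phi(h+1)=n^{-\lambda+o(1)}$, where $\phi$ is the standard normal density. Outside an event of probability at most $(k+1)\exp\{-N\phi(h+1)\}\to0$, every group $g$ therefore contains an index $i_g$ with $u_{gi_g}^{\mathrm T}e_n\geqslant h$. Let $s$ consist of these $k+1$ columns. Their sum is $\mu_n+h\sum_gu_{gi_g}$, so
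$$
R_n(s)\leqslant\Big\|e_n-h\sum_gu_{gi_g}\Big\|^2\leqslant\|e_n\|^2-(k+1)h^2 .
$$
On the other hand, $\|e_n\|^2-R_n(s_0)$ has the $\chi^2_k$ distribution, and $R_n(s_0)/n\to1$ in probability. Using $\log x\leqslant x-1$ and (A1) with $d=1$, we obtain
$$
\begin{aligned}
\mathrm{BIC}_\gamma(s)-\mathrm{BIC}_\gamma(s_0)
&\leqslant n\,\frac{R_n(s)-R_n(s_0)}{R_n(s_0)}+a_n\\
&\leqslant\{1+2\gamma\kappa-2\lambda(k+1)+o_p(1)\}\log n .
\end{aligned}
$$
By (A4), this is negative with probability tending to one. □
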